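# MULTISCALE CORRECTION OF INPUT NOISE IN BINARY CLASSIFICATION: THE MINIMAX RATE FOR EVERY NOISE PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training inputs are often measured with unequal precision and with errors of unknown distribution. Existing guarantees for Lipschitz classifiers charge each observation the square root of its noise level, whether the data are pooled, discarded or reweighted. We show that this is suboptimal for centered noise. For every sequence of noise levels and every entropy bound on the class, we determine the minimax excess surrogate risk, up to constants that depend only on the loss. The optimal method splits the loss into smooth layers and estimates each layer from its own number of observations. For example, with $m$ clean observations and many more at noise level $D$, the rate for a finite class falls from $\min\{m^{-1/2},\sqrt D\}$ to $\min\{m^{-1/2},m^{-1/4}\sqrt D\}$. The matching lower bound uses only independent additive noise. We also give a version that allows arbitrary noise and does not need the noise levels.

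## 1 INTRODUCTION

A training set may contain a few accurate measurements and many inaccurate ones. Often little is known about the error in the $i$th input beyond its mean square $D_i$. It is then natural to ask how well a classifier can be learned for use on clean inputs.

Anonymous (n.d.), hereafter *the source paper*, studied this question for a class $\mathcal F$ of bounded Lipschitz classifiers and a convex surrogate $\varphi$. For 1-Lipschitz classifiers, its Theorem 2 bounds the expected excess $\varphi$-risk of empirical risk minimization by

$$4L_\varphi\mathcal R(\mathcal F)+O\Big(\sqrt{\tfrac{\log n}{n}}\Big)+\frac{2L_\varphi}{n}\sum_{i=1}^n\sqrt{D_i},\tag{1}$$

where $\mathcal R(\mathcal F)$ is the Rademacher complexity and $L_\varphi$ is the Lipschitz constant of $\varphi$. Its correction method pools the noisy data with clean data. We replace (1) by the optimal rate for centered noise, and show that pooling cannot attain it.

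### 1.1 Related Work

The strongest guarantees we know at this level of generality come from learning with several sources or with drift (Crammer, Kearns, and Wortman 2008; Ben-David et al. 2010; Mohri and Muñoz Medina 2012). These methods discard or downweight poor observations. Expressed through the sorted noise levels, their bounds have order

$$\min_{1\le k\le n}\big\{V(k)+\sqrt{D_k}\big\},\tag{2}$$

where $V(k)$ is the statistical error of $k$ clean observations. Mazzetto and Upfal (2023) choose $k$ adaptively, and show that such a trade-off is essentially optimal when only discrepancies between distributions are constrained. Related minimax results concern Wasserstein contamination (Chao and Dobriban 2023) and unequal corruption rates (Chaudhuri, Li, and Courtade 2025).

Measurement error methods typically use information that we do not assume. This may be a known error law or replicated measurements (Delaigle and Meister 2007; Loustau and Marteau 2015), or paired clean and noisy values (Farahi and Vashistha 2026). The closest work in spirit is on diffusion models. Daras, Cherapanamjeri, and Daskalakis (2024) and Daras et al. (2025) learn coarse structure from poor data and fine structure from clean data. The former paper derives minimax rates for Gaussian mixtures under Gaussian noise.

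Several of our tools are borrowed. That centered noise has a second-order effect on smooth functions is classical (Chesher 1991; Bishop 1995). The smoothing operator is due to Lasry and Lions (1986). Giving each term of a telescoping sum its own sample size is the idea of multilevel Monte Carlo (Giles 2008), and Bartl and Mendelson (2025) estimate chaining increments separately. Our adaptive rule is that of Lepski (1990) and Goldenshluger and Nemirovski (1997).

### 1.2 Our Contributions

- **The minimax rate.** Theorems 1 and 2 determine it for every sample size, noise profile and entropy bound, with no logarithmic gap and no dependence on the input dimension.
- **An improvement over pooling and reweighting.** The rate is at most a constant times (2), with $V$ the entropy integral, and can be polynomially smaller. Proposition 1 shows that reweighting cannot achieve this gain, and that no method can without a centering condition.
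- **Adaptation.** Theorem 3 covers arbitrary noise of unknown levels, under a weaker notion of entropy.

Section 2 gives the setting, Section 3 the method and main theorems, and Section 4 explicit rates. Proofs are in Appendix B.

## 2 CLASSIFICATION FRAMEWORK

Let $\mathcal X$ be a Borel subset of a separable Hilbert space $\mathbb H$, such as $\mathbb R^p$, and let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$. Let $\mathcal F$ be a class of 1-Lipschitz functions from $\mathcal X$ to $[-1,1]$. Any other Lipschitz constant is handled by rescaling the inputs. We take $\mathcal F$ countable to avoid questions of measurability.

The surrogate $\varphi:\mathbb R\to\mathbb R^+$ is convex and is $L_\varphi$-Lipschitz on $[-1,1]$. Write

$$R_\varphi(f)\triangleq\mathbb E\,\varphi(-Yf(X)),\qquad \mathcal E(f)\triangleq R_\varphi(f)-\inf_{f'\in\mathcal F}R_\varphi(f').$$

We work with the normalized loss $g_f(x,y)\triangleq\{\varphi(-yf(x))-\varphi(0)\}/L_\varphi$. It lies in $[-1,1]$ and is 1-Lipschitz in $x$. McShane's extension followed by clipping extends it to $x\in\mathbb H$ with the same properties.

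Let $H:(0,1]\to[1,\infty)$ be nonincreasing. We say that $\mathcal F$ has *entropy at most $H$* if, for each $h$, some subset of $\mathcal F$ of size at most $e^{H(h)}$ approximates every member within $h$ in the supremum norm. Put $h_j\triangleq2^{-j}$ for $j\ge0$.

The Lasry–Lions operator, applied separately for each label, is

$$S_hg(x)\triangleq\sup_{z\in\mathbb H}\inf_{z'\in\mathbb H}\Big\{g(z')+\frac{\|z-z'\|^2}{4h}-\frac{\|x-z\|^2}{2h}\Big\}.$$

**Lemma 1** (Lasry and Lions 1986). *Let $g:\mathbb H\to\mathbb R$ be bounded and 1-Lipschitz, and let $v=S_hg$. Then $|v-g|\le h$, $v$ is differentiable, $\|\nabla v\|\le1$, and*

$$|v(x+w)-v(x)-\langle\nabla v(x),w\rangle|\le\|w\|^2/(2h)\quad\text{for all }x,w.$$

## 3 CLASSIFICATION WITH NOISY INPUTS

The triples $(X_i,Y_i,X_i^*)$, $i=1,\dots,n$, are independent. Each $(X_i,Y_i)$ is distributed as $(X,Y)$, and $X_i^*\in\mathcal X$. Only the pairs $(X_i^*,Y_i)$ are observed. The errors $e_i\triangleq X_i^*-X_i$ may have different unknown laws. We describe them by nondecreasing sequences $(D_i)$ and $(B_i)$ such that

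$$\mathbb E\|e_i\|^2\le D_i,\qquad \min\Big\{\mathbb E\|\mathbb E(e_i\mid X_i,Y_i)\|,\ \mathbb E\|\mathbb E(e_i\mid X_i^*,Y_i)\|\Big\}\le B_i.\tag{3}$$

The choice $B_i=\sqrt{D_i}$ is always valid. We call the noise *centered* if $B_i=D_i$ is valid. This includes all conditionally mean-zero errors. Appendix C checks the condition for the four noise models of the source paper.

Given functions $f^{(0)},\dots,f^{(J)}$, define their *layers* by

$$\Delta_0\triangleq S_{h_0}g_{f^{(0)}},\qquad \Delta_j\triangleq S_{h_j}g_{f^{(j)}}-S_{h_{j-1}}g_{f^{(j-1)}}\quad(1\le j\le J).\tag{4}$$

**Lemma 2.** *Suppose that the $f^{(j)}:\mathcal X\to[-1,1]$ are 1-Lipschitz and $\|f^{(j)}-f^{(j-1)}\|_\infty\le Kh_j$. Then $|\Delta_j|\le(K+3)h_j$ and $|\sum_j\Delta_j-g_{f^{(J)}}|\le h_J$ on $\mathcal X\times\{-1,1\}$. Moreover,*

$$|\mathbb E\Delta_j(X_i^*,Y_i)-\mathbb E\Delta_j(X,Y)|\le2B_i+D_i/h_j.\tag{5}$$

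Coarse layers therefore tolerate noise. Fine layers need accurate inputs, but they are small, so fewer observations suffice. Algorithm 1 balances these effects.

---

**Algorithm 1** Multiscale Correction

1. **Input:** The sample, the levels $(D_i)$ and the entropy bound $H$. Set $J=\lceil\log_2n\rceil$.
2. **Layers:** For $0\le j\le J$, take an $h_j$-cover $\mathcal F_j\subseteq\mathcal F$ of size at most $e^{H(h_j)}$. For $f\in\mathcal F_J$, set $f^{(J)}=f$ and let $f^{(j-1)}$ be the point of $\mathcal F_{j-1}$ nearest to $f^{(j)}$, with a fixed rule for ties. Let $\Delta_{j,f}$ be the layers (4).
3. **Sample sizes:** For $\lambda>0$, define
$$a_j(\lambda)\triangleq\min\Big\{1,\ \min_{1\le k\le n}\max\Big(\frac{\lambda h_j}{k},\frac{D_k}{h_j^2}\Big)\Big\}.$$
For each nonempty block $\mathcal J_r\triangleq\{j\le J:2^r\le H(h_j)<2^{r+1}\}$, choose $\lambda_r$ with $\lambda_r\sum_{j\in\mathcal J_r}h_ja_j(\lambda_r)=2^r$. For $j\in\mathcal J_r$, put $a_j=a_j(\lambda_r)$. Set $k_j=0$ if $a_j=1$, and $k_j=\#\{i:D_i\le a_jh_j^2\}$ otherwise.
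4. **Output:** A minimizer $\hat f$ over $\mathcal F_J$ of
$$\hat R(f)\triangleq\sum_{j:\,k_j>0}\frac1{k_j}\sum_{i\le k_j}\Delta_{j,f}(X_i^*,Y_i).$$

---

To state the rate, let $N(t)\triangleq\#\{i:D_i<t\}$. Call a sequence $a_0,a_1,\dots\in[0,1]$ *feasible* if

$$\sum_{l\le j}a_l^2\,N(a_lh_l^2)\le H(h_j)\quad\text{for all }j\ge0,$$

and define

$$\Psi\triangleq\sup\Big\{\sum_{j\ge0}h_ja_j:\ (a_j)\text{ is feasible}\Big\}.\tag{6}$$

The formula can be read as follows. A perturbation of the input law of relative size $a_j$ at length scale $h_j$ changes the risk by about $h_ja_j$. Centered noise of level $a_jh_j^2$ can erase it. Each of the $N(a_jh_j^2)$ more accurate observations carries information of order $a_j^2$ about it.

**Theorem 1.** *If $\mathcal F$ has entropy at most $H$ and the noise is centered, then the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le80\,L_\varphi\Psi.\tag{7}$$

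*If $\varphi$ is also classification-calibrated, then*

$$\psi_\varphi\big(\mathbb E\{R(\hat f)-R_0\}\big)\le80\,L_\varphi\Psi+\inf_{\mathcal F}R_\varphi-\inf_{\mathcal G}R_\varphi.\tag{8}$$

*Here $R$ is the misclassification risk, $R_0$ is the Bayes risk, $\mathcal G$ is the set of all measurable functions, and $\psi_\varphi$ is the calibration function recalled in Appendix A.*

**Theorem 2.** *Let $\varphi$ be classification-calibrated. For every $n$, every $0\le D_1\le\dots\le D_n$ and every $H$, there are a finite-dimensional $\mathcal X$ and a class $\mathcal F$ of entropy at most $H$ with the following property. Every learner $\tilde f$ with values in $\mathcal F$, possibly randomized, satisfies*

$$\mathbb E\,\mathcal E(\tilde f)\ge2^{-14}\varphi'(0)\,\Psi\tag{9}$$

*for some law of $(X,Y)$ and some symmetric errors $e_i$ that are independent of $(X_i,Y_i)$ and have $\mathbb E\|e_i\|^2\le D_i$.*

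Calibration implies $\varphi'(0)>0$. The minimax excess risk (Definition A.1) is therefore of order exactly $\Psi$. A simpler expression often suffices. Define

$$\rho(h)\triangleq\min\Big\{1,\ \min_{1\le k\le n}\max\Big(\sqrt{\frac{H(h)}k},\frac{D_k}{h^2}\Big)\Big\},\qquad V(k)\triangleq\int_0^1\min\Big\{1,\sqrt{\frac{H(h)}k}\Big\}dh.$$

**Corollary 1.** *We have*

$$\tfrac12\sup_{0<h\le1}h\rho(h)\le\Psi\le2\int_0^1\rho(h)\,dh\le2\min_k\big\{V(k)+2\sqrt{D_k}\big\}.\tag{10}$$

*If $\sum_{l\le j}H(h_l)\le KH(h_j)$ for all $j$, as holds for polynomial entropy, then also $\Psi\ge K^{-1/2}\int_0^1\rho$.*

The improvement over (2) is thus that the minimum over $k$ moves inside the entropy integral. Since $\sqrt{D_{\lceil n/2\rceil}}\le\frac2n\sum_i\sqrt{D_i}$, (10) also recovers the noise term of (1) up to a constant.

The last theorem needs neither centering, nor known noise levels, nor finite supremum-norm entropy. Let $H_n(h)$ be the least number such that, on any $n$ points of $\mathcal X$, some subset of $\mathcal F$ of size at most $e^{H_n(h)}$ approximates every member within $h$. This number is always finite, and it is at most $H(h)$.

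**Theorem 3.** *Let $n\ge3$. There is a learner $\check f$ with values in $\mathcal F$, using only $\mathcal F$, $\varphi$ and the ordered sample, such that for all nondecreasing sequences satisfying (3),*

$$\mathbb E\,\mathcal E(\check f)\le CL_\varphi\int_0^1\min\Big\{1,\ \min_{1\le k\le n}\Big(\sqrt{\frac{H_n(h)+\log n}{k}}+\frac{B_k}h+\frac{D_k}{h^2}\Big)\Big\}dh,\tag{11}$$

*where $C$ is a universal constant.*

In data augmentation, it is therefore enough to list the clean observations first. To compare (11) with (1), let $\bar{\mathcal R}$ be the worst-case Rademacher complexity on $n$ points. Known covering estimates give $H_n(h)\le C(1+n\bar{\mathcal R}^2/h^2)\log^2n$ for $h\ge1/n$ (Alon et al. 1997; Srebro, Sridharan, and Tewari 2010). Taking $k=\lceil n/2\rceil$ and $B_k=\sqrt{D_k}$ then recovers (1) for arbitrary noise, up to logarithmic factors and with $\bar{\mathcal R}$ as the complexity term.

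## 4 EXPLICIT RATES

### 4.1 Augmentation with Clean Data

Suppose that $D_i=0$ for $i\le m$ and $D_i=D>0$ for $m<i\le n$, where $1\le m<n$. No input is observed in both clean and noisy form.

**Corollary 2.** *Let $H(h)=dh^{-\gamma}$ with $0\le\gamma<2$ and $1\le d\le m$. Up to constants depending only on $\gamma$,*

$$\Psi\asymp\sqrt{\frac dn}+\min\Big\{\sqrt{\frac dm},\ \sqrt D,\ \Big(\frac{D^{2-\gamma}d}{m}\Big)^{1/(4-\gamma)}\Big\}.\tag{12}$$

Bound (2) gives only the first two entries of the minimum. For $\gamma=0$ the third entry is $\sqrt D\,(d/m)^{1/4}$. The clean-data rate $\sqrt{d/n}$ is then retained for $D\le\sqrt{dm}/n$, whereas (2) requires $D\lesssim d/n$ when $m\ll n$.

The next result shows that the gain needs both a new method and a condition on the noise.

**Proposition 1.** *Let $\varphi$ be classification-calibrated and $\epsilon=\min\{\sqrt D,m^{-1/2}\}$.*

*(a) There is an instance with four classifiers and independent symmetric noise for which the following holds. Fix probability weights within the clean group and within the noisy group, and give the groups total weights $\omega$ and $1-\omega$. With probability at least $3/64$, for all $\omega\in[0,1]$ simultaneously, every minimizer of the weighted empirical risk has excess risk at least $\varphi'(0)\epsilon/16$.*

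*(b) If the noise need not be centered, there is a class of two classifiers for which every learner with values in the class has worst-case expected excess risk at least $\varphi'(0)\epsilon/14$.*

Part (a) covers the correction method of the source paper, all deterministic weights, and any data-driven choice of $\omega$.

### 4.2 Gradually Varying Noise

**Corollary 3.** *If $H\equiv1$ and $D_i=\sqrt i/n$, then $\Psi\asymp n^{-1/2}(\log n)^{3/4}$ for $n\ge2$.*

Multiplying $H$ by $K\ge1$ increases $\Psi$ by a factor of at most $\sqrt K$, so the same order holds for any constant $H$.

Table 1: Orders of the excess $\varphi$-risk for classes of bounded cardinality.

| Noise profile | Bound (1) | Bound (2) | Minimax rate |
|---|---|---|---|
| $m=n^{1/2}$, $D=n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-3/8}$ |
| $m=n^{2/3}$, $D=n^{-2/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $D_i=\sqrt i/n$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2}(\log n)^{3/4}$ |

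## 5 DISCUSSION

Under centered noise, an observation can be useless at one scale and nearly as good as a clean one at another. A single weight per observation cannot express this, and the cost can be polynomial in the sample size.

Our optimality claim concerns the $\varphi$-risk of learners with values in $\mathcal F$, in the worst case over classes of given entropy and over the dimension. Particular classes may admit faster rates, and we do not claim that (8) is optimal. The algorithms search over covers, so their efficient implementation is left open.

## REFERENCES

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44.

Anonymous (n.d.). Mitigating input noise in binary classification: A unified framework with data augmentation. Manuscript.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

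Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning*, 79.

Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7.

Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Chaudhuri, S., Li, J., and Courtade, T. A. (2025). Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.

Chesher, A. (1991). The effect of measurement error. *Biometrika*, 78.

Crammer, K., Kearns, M., and Wortman, J. (2008). Learning from multiple sources. *Journal of Machine Learning Research*, 9.

Daras, G., Cherapanamjeri, Y., and Daskalakis, C. (2024). How much is a noisy image worth? Data scaling laws for Ambient Diffusion. arXiv:2411.02780.

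Daras, G., et al. (2025). Ambient Diffusion Omni: Training good models with bad data. arXiv:2506.10038.

Delaigle, A. and Meister, A. (2007). Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. *Journal of the American Statistical Association*, 102.

Farahi, A. and Vashistha, R. (2026). Don't match the noise: Distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

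Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21.

Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252.

Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. In *Algorithmic Learning Theory*.

Rothaus, O. S. (1976). On "bent" functions. *Journal of Combinatorial Theory, Series A*, 20.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 23.

# APPENDICES: TECHNICAL DETAILS

## A DEFINITION OF THE MINIMAX RISK AND STANDARD FACTS

**Definition A.1.** *The minimax excess risk for $H$ and $(D_i)$ is $\sup_{\mathcal X,\mathcal F}\inf_{\tilde f}\sup\mathbb E\,\mathcal E(\tilde f)$. The outer supremum is over classes of entropy at most $H$. The infimum is over learners with values in $\mathcal F$. The inner supremum is over laws of $(X,Y)$ and centered noise with levels $(D_i)$.*

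We use three standard facts.

**(F1) Hoeffding's bounds.** Let each of $W_1,\dots,W_M$ be a sum of independent terms $\xi_i$ with $|\xi_i|\le c_i$ and $\sum c_i^2\le v$. Then $\mathbb P(|W_l-\mathbb EW_l|>s)\le2e^{-s^2/(2v)}$ and $\mathbb E\max_l(W_l-\mathbb EW_l)\le\sqrt{2v\log M}$. For the maximum of absolute values, replace $M$ by $2M$.

**(F2) Fano's inequality.** Suppose a rule identifies one of the laws $P_1,\dots,P_M$ with average success probability $s$. Then $\mathrm{kl}(s,1/M)\le\max_l\mathrm{KL}(P_l\|Q)$ for any law $Q$, where $\mathrm{kl}$ is the binary relative entropy.

**(F3) Calibration** (Bartlett, Jordan, and McAuliffe 2006). A convex $\varphi$ is classification-calibrated if and only if $\varphi'(0)$ exists and is positive. In that case there is a convex, strictly increasing $\psi_\varphi$ on $[0,1]$, with $\psi_\varphi(0)=0$, such that $\psi_\varphi(R(f)-R_0)\le R_\varphi(f)-\inf_{\mathcal G}R_\varphi$ for all $f$.

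A calibrated $\varphi$ has slope at least $\varphi'(0)$ on $[0,1]$. Hence the equation

$$\varphi(\tau(t))=\varphi(0)+\varphi'(0)\,t\tag{A.1}$$

defines a 1-Lipschitz map $\tau:[0,1]\to[0,1]$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $u(z)=\inf_{z'}\{g(z')+\|z-z'\|^2/(4h)\}$. Since $-t+t^2/(4h)\ge-h$, we have $v\ge u\ge g-h$. The inequality $u(z)\le g(x)+\|z-x\|^2/(4h)$ gives $v\le g$. Both $u$ and $v$ are 1-Lipschitz, being an infimum or supremum of translates of a 1-Lipschitz function plus constants.

The function $v(x)+\|x\|^2/(2h)$ is a supremum of affine functions, so it is convex. Similarly, $u(z)-\|z\|^2/(4h)$ is concave. Therefore

$$v(x)-\frac{\|x\|^2}{2h}=\sup_z\Big\{u(z)-\frac{\|z\|^2}{4h}-\frac{\|z-2x\|^2}{4h}\Big\}$$

is concave, as a partial supremum of a jointly concave function. Taking a subgradient and a supergradient at $x$ gives vectors $q,q'$ with

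$$\langle q,w\rangle-\frac{\|w\|^2}{2h}\le v(x+w)-v(x)\le\langle q',w\rangle+\frac{\|w\|^2}{2h}\quad\text{for all }w.$$

Letting $w\to0$ in each direction shows that $q=q'=\nabla v(x)$. ∎

**Lemma 2.** We have $|\Delta_0|\le2$, and $|\Delta_j|\le h_j+Kh_j+h_{j-1}$ for $j\ge1$. The layers sum to $S_{h_J}g_{f^{(J)}}$. By Lemma 1, $\|\nabla\Delta_j\|\le2$, and the first-order Taylor remainder of $\Delta_j$ is at most $\|w\|^2/h_j$. Expanding at $X_i$ and conditioning on $(X_i,Y_i)$ bounds the left side of (5) by

$$2\,\mathbb E\|\mathbb E(e_i\mid X_i,Y_i)\|+D_i/h_j.$$

Expanding at $X_i^*$ gives the same bound with conditioning on $(X_i^*,Y_i)$. Take the smaller of the two. ∎

### B.2 Proof of Theorem 1

Each $\lambda_r$ exists, because $\lambda\sum_{j\in\mathcal J_r}h_ja_j(\lambda)$ is continuous and runs from $0$ to $\infty$. Write $T_r=\sum_{j\in\mathcal J_r}h_ja_j$, so that $\lambda_rT_r=2^r$. Lemma 2 applies with $K=2$.

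**Step 1: $\sum_rT_r\le\sqrt2\,\Psi$.**

Let $j\in\mathcal J_r$ and $k=N(a_jh_j^2)$. If $k\ge1$, then $D_k/h_j^2<a_j$, so the definition of $a_j$ forces $a_j\le\lambda_rh_j/k$. In all cases $a_j^2N(a_jh_j^2)\le\lambda_rh_ja_j$, and these terms sum to at most $2^r$ over the block. Consequently,

$$\sum_{l\le j}a_l^2N(a_lh_l^2)\le\sum_{s\le r}2^s\le2H(h_j).$$

Since $N$ is nondecreasing, the sequence $(a_j/\sqrt2)_{j\le J}$, extended by zeros, is feasible.

**Step 2: The sample sizes.**

Call $j\in\mathcal J_r$ *active* if $a_j<1$. For active $j$, a minimizing $k$ in the definition of $a_j$ has $D_k\le a_jh_j^2$ and $\lambda_rh_j/k\le a_j$. Thus $k_j\ge k\ge1$, and

$$h_j/k_j\le a_j/\lambda_r,\qquad D_{k_j}\le a_jh_j^2.\tag{B.1}$$

Also, $a_jh_j^2=\min\{h_j^2,\min_k\max(\lambda_rh_j^3/k,D_k)\}$ is nonincreasing in $j$ within the block. Hence $k_j$ is nonincreasing over the active indices of the block.

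**Step 3: The bias of a block.**

Let $W_{r,f}$ be the part of $\hat R(f)$ coming from $\mathcal J_r$, and let $\mu_{r,f}=\sum_{j\in\mathcal J_r}\mathbb E\Delta_{j,f}(X,Y)$. By (5) with $B_i=D_i$, and by (B.1), an active layer has bias at most $3D_{k_j}/h_j\le3a_jh_j$. An inactive layer is omitted, at a cost of at most $5h_j=5a_jh_j$. Therefore $|\mathbb EW_{r,f}-\mu_{r,f}|\le5T_r$.

**Step 4: The fluctuation of a block.**

In this step, sums run over the active indices of $\mathcal J_r$. Observation $i$ contributes at most $c_i=5\sum_jh_j\mathbb 1\{i\le k_j\}/k_j$ to $W_{r,f}$ in absolute value. By Step 2,

$$\sum_ic_i^2=25\sum_{j,l}\frac{h_jh_l}{\max(k_j,k_l)}=25\sum_j\frac{h_j}{k_j}\Big(h_j+2\sum_{l>j}h_l\Big)\le75\sum_j\frac{h_j^2}{k_j}\le\frac{75\,T_r}{\lambda_r}=\frac{75\,T_r^2}{2^r}.$$

All layers in the block are determined by $f^{(j)}$ for $j=\max\mathcal J_r$. There are thus at most $\exp(2^{r+1})$ distinct variables $W_{r,f}$. Since $\log2+2^{r+1}\le3\cdot2^r$, (F1) gives

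$$\mathbb E\max_f|W_{r,f}-\mathbb EW_{r,f}|\le\sqrt{450}\,T_r\le22\,T_r.$$

**Step 5: Conclusion.**

Steps 1, 3 and 4 and Lemma 2 yield

$$\mathbb E\max_{f\in\mathcal F_J}|\hat R(f)-\mathbb Eg_f(X,Y)|\le h_J+27\sqrt2\,\Psi.$$

Because $\hat f$ minimizes $\hat R$ over an $h_J$-cover, $\mathbb E\,\mathcal E(\hat f)\le L_\varphi(3h_J+54\sqrt2\,\Psi)$. The sequence $(n^{-1/2},0,0,\dots)$ is feasible, so $h_J\le1/n\le\Psi$. This proves (7). Inequality (8) follows from (F3) and Jensen's inequality. ∎

### B.3 Proof of Theorem 2

**Step 1: Selecting the scales.**

Take a finitely supported feasible sequence with $\sum h_ja_j\ge4\Psi/5$, and put $t_j=a_jh_j^2$. Group the indices with $a_j>0$ according to the interval $(2^s,2^{s+1}]$, $s\in\mathbb Z$, that contains $t_j$. Keep only the largest index $j^*$ of each group, and let $A$ be the set of kept indices.

A group contributes $\sum t_j/h_j\le2t_{j^*}\cdot2/h_{j^*}=4h_{j^*}a_{j^*}$ to the objective. The kept $t_j$ lie in distinct dyadic intervals. Hence

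$$\sum_{j\in A}h_ja_j\ge\Psi/5,\qquad\sum_{j\in A:\,t_j\le t}t_j\le3t\quad\text{for all }t\ge0.\tag{B.2}$$

Define $r(j)$ by $2^{r(j)}\le H(h_j)<2^{r(j)+1}$. Set $A_r=\{j\in A:r(j)=r\}$, $b_r=\max\{1,2^{r-1}\}$ and $\alpha_j=a_j/12$. Feasibility gives

$$\sum_{j\in A_r}\alpha_j^2N(t_j)\le2^{r+1}/144\le b_r/36.\tag{B.3}$$

**Step 2: The input space.**

For each nonempty $A_r$, let $G_r=\mathbb F_2^{b_r}\times\mathbb F_2^{b_r}$. On $G_r$, define the bent function $u(z',z'')=(-1)^{z'\cdot z''}$ (Rothaus 1976) and its translates $u_\vartheta(z)=u(z+\vartheta)$. The product of two distinct translates is, up to sign, a nontrivial character. The translates are therefore orthonormal under the uniform law. Each has mean $\bar u=2^{-b_r}$. Fix a set $\Theta_r\subseteq G_r\setminus\{0\}$ of size $2^{b_r}$.

Put $p_r=12b_r$. There is a linear map $\Gamma_r:G_r\to\mathbb F_2^{p_r}$ under which every nonzero element has at least $p_r/4$ nonzero coordinates. Indeed, by the usual Gilbert–Varshamov argument, a uniformly random linear map fails with probability at most $4^{b_r}e^{-p_r/8}<1$. We regard the values of $\Gamma_r$ as vectors in $\{0,1\}^{p_r}$.

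For $j\in A_r$, let $s_j=2h_j/\sqrt{p_r}$ and

$$\mathcal X_j=\{s_j(\Gamma_r(z)+2w):z\in G_r,\ w\in\mathbb Z^{p_r}\}.$$

Call $z$ the *residue* of such a point. Points with different residues are at distance at least $s_j\sqrt{p_r/4}=h_j$. Let $\mathcal X=\prod_{j\in A}\mathcal X_j\subset\mathbb R^p$, where $p=\sum_{j\in A}p_{r(j)}$. Write $z_j(x)$ for the residue of the $j$th component of $x$.

**Step 3: The class.**

For $\theta=(\theta_r)\in\prod_r\Theta_r$, define

$$F_\theta(x)=\sum_{j\in A}\frac{h_j}4\big\{1+u_{\theta_{r(j)}}(z_j(x))\big\}\in[0,1],\qquad f_\theta=\tau\circ F_\theta,$$

and let $\mathcal F=\{f_\theta\}$. If $j$ is the first index at which the residues of $x$ and $x'$ differ, then

$$|F_\theta(x)-F_\theta(x')|\le\sum_{l\ge j}h_l/2=h_j\le\|x-x'\|.$$

So $f_\theta$ is 1-Lipschitz.

To check the entropy, let $h_{j+1}<h\le h_j$ and $r=r(j)$. If $\theta$ and $\theta'$ agree in all coordinates $s\le r$, then $\|f_\theta-f_{\theta'}\|_\infty\le\sum_{l>j}h_l/2<h$. These coordinates take at most $2^{b_0+\dots+b_r}=2^{2^r}\le e^{H(h)}$ values.

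**Step 4: The clean distributions.**

For $j\in A_r$, define densities with respect to the uniform law on $G_r$ by

$$\nu_j=1+\tfrac14(u-\bar u),\qquad\mu_{j,\theta}=\nu_j+\tfrac{\alpha_j}4(u-u_{\theta_r}).$$

Both have mean one, and they are positive because $\nu_j\ge1/2$ and $\alpha_j\le1/12$. Orthonormality gives

$$\mathrm{KL}(\mu_{j,\theta}\|\nu_j)\le\chi^2(\mu_{j,\theta}\|\nu_j)\le\alpha_j^2/4.\tag{B.4}$$

Under parameter $\theta$, the label $Y$ is uniform. Given $Y$, the residues $z_j$ are independent. They are uniform if $Y=1$ and have densities $\mu_{j,\theta}$ if $Y=-1$. The $j$th component of $X$ is $s_j(\Gamma_r(z_j)+2U_j)$. Here the $U_j$ are uniform on $\{1,\dots,8np\}^{p_r}$, independently of each other and of everything else.

Given $Y=1$, the law of $F_{\theta'}(X)$ does not depend on $\theta'$. Given $Y=-1$, since $\theta'_r\ne0$, the mean of $u_{\theta'_r}(z_j)$ is $(1-\bar u/4)\bar u-(\alpha_j/4)\mathbb 1\{\theta'_r=\theta_r\}$. By (A.1), the excess risk under $\theta$ is

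$$\mathcal E(f_{\theta'})=\frac{\varphi'(0)}{32}\sum_{j\in A}h_j\alpha_j\mathbb 1\{\theta'_{r(j)}\ne\theta_{r(j)}\}.\tag{B.5}$$

In particular, the $f_\theta$ are distinct, so any learner can be written as $f_{\tilde\theta}$.

**Step 5: The noise.**

For $j\in A_r$, let the $j$th component of $e_i$ be $s_j\varepsilon_{ij}\Gamma_r(\theta_r)$. The $\varepsilon_{ij}$ are independent of each other and of the clean data. If $D_i<t_j$, set $\varepsilon_{ij}=0$. Otherwise let $\varepsilon_{ij}$ equal each of $\pm1$ with probability $\beta_j/2$, and $0$ with the remaining probability, where $\beta_j=\alpha_j/(1+2\alpha_j)$. The errors are symmetric, and by (B.2),

$$\mathbb E\|e_i\|^2\le\sum_{j\in A:\,t_j\le D_i}4\alpha_jh_j^2\le D_i.$$

If $t_j\le D_i$, the noise adds $\theta_r$ to the residue with probability $\beta_j$. This shift preserves the uniform law, and it exchanges $u$ and $u_{\theta_r}$. The choice of $\beta_j$ gives

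$$(1-\beta_j)\mu_{j,\theta}+\beta_j\,\mu_{j,\theta}(\cdot+\theta_r)=\nu_j.$$

So the law of the $j$th noisy residue depends on $\theta$ for only $N(t_j)$ observations.

**Step 6: Testing.**

The $j$th component of a noisy input is $s_j\{\Gamma_r(z_j^*)+2(U_j+w_j)\}$. Here $z_j^*$ is the noisy residue, and $w_j\in\{-1,0,1\}^{p_r}$ is determined by $z_j$ and the noise. Consider the *ideal experiment*, in which every $w_j$ is replaced by $0$. Shifting one coordinate of $U_j$ by one changes its law by $1/(8np)$ in total variation. For each $\theta$, the real and ideal samples are therefore within total variation distance $1/8$.

In the ideal experiment, fix $r$ and all coordinates of $\theta$ except $\theta_r$. Let $Q$ be the law of the sample when $\mu_{j,\theta}$ is replaced by $\nu_j$ in the laws of the noisy residues, for all $j\in A_r$. Then $Q$ does not depend on $\theta_r$. By (B.3) and (B.4), the relative entropy of the ideal sample with respect to $Q$ is at most $b_r/144$.

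On the other hand, $\mathrm{kl}(3/4,2^{-b})\ge b/8$ for all integers $b\ge1$. For $b=1$ the value exceeds $0.13$, and for $b\ge2$ it is at least $(3b/4-1)\log2$. By (F2), a uniformly drawn $\theta_r$ is identified with probability less than $3/4$.

In the real experiment with uniform $\theta$, it follows that $\mathbb P(\tilde\theta_r\ne\theta_r)\ge1/8$ for every $r$. By (B.5) and (B.2), the average excess risk is at least

$$\frac{\varphi'(0)\,\Psi}{32\cdot8\cdot12\cdot5}\ge2^{-14}\varphi'(0)\,\Psi.\qquad∎$$

### B.4 Proof of Theorem 3

Let $\bar\rho(h)$ be the integrand in (11), and let $J=\lceil\log_2n\rceil$. We build the layers from the odd-indexed observations and estimate their means from the even-indexed ones. Throughout, $1\le l\le\lfloor n/2\rfloor$.

**Step 1: Clipped chains.**

Let $\mathcal F_j\subseteq\mathcal F$ be an $h_j$-cover on the odd-indexed inputs, of size at most $e^{H_n(h_j)}$. For $f\in\mathcal F$, let $\pi_Jf\in\mathcal F_J$ be nearest to $f$, and let $\pi_{j-1}f\in\mathcal F_{j-1}$ be nearest to $\pi_jf$. Distances are measured on these inputs, and ties are broken by a fixed rule. Then $|\pi_jf-f|\le2h_j$ on these inputs.

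On all of $\mathcal X$, define

$$f^{(0)}=\pi_0f,\qquad f^{(j)}=\operatorname{median}\{f^{(j-1)}-24h_j,\ \pi_jf,\ f^{(j-1)}+24h_j\}.$$

These functions satisfy the hypotheses of Lemma 2 with $K=24$. Their layer $\Delta_{j,f}$ is determined by $\pi_jf$.

Let $E_{j,f}=\{x:|\pi_jf(x)-f(x)|>8h_j\}$, and note that $E_{0,f}$ is empty. If $x$ lies outside $E_{0,f},\dots,E_{j-1,f}$, no clipping occurs at $x$ before level $j$, so $f^{(j-1)}(x)=\pi_{j-1}f(x)$. The remaining levels change the value by at most $48h_j$. Considering the first set that contains $x$, if there is one, gives

$$|f^{(J)}-f|\le8h_J+64\sum_{j=1}^Jh_j\mathbb 1_{E_{j,f}}.\tag{B.6}$$

**Step 2: The exceptional sets are small.**

Let $P_X$ be the law of $X$. We claim that

$$\mathbb E\sup_fP_X(E_{j,f})\le2\sqrt{H_n(h_j)/l}+D_{2l}/h_j^2.\tag{B.7}$$

Write $h=h_j$. Let $Z_1,\dots,Z_l$ be the first $l$ odd-indexed noisy inputs, and let $Z_1',\dots,Z_l'$ be an independent copy. For fixed $f,f'\in\mathcal F$, the function $\delta=|f-f'|$ is 2-Lipschitz. Markov's inequality for $\|e_i\|^2$ gives

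$$P_X(\delta>8h)\le\frac1l\sum_i\mathbb P\{\delta(Z_i')>6h\}+\frac{D_{2l}}{h^2}.$$

For the pair $(f,\pi_jf)$, we have $\delta(Z_i)\le2h$ for all $i$. By Jensen's inequality, it remains to bound

$$\mathbb E\sup_{f,f'}\frac1l\sum_i\big[\mathbb 1\{\delta(Z_i')>6h\}-\mathbb 1\{\delta(Z_i)>2h\}\big].$$

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$, which does not change the expectation. Condition on the unswapped points, and take an $h$-cover of $\mathcal F$ on these $2l\le n$ points. If $\bar\delta$ is formed from the approximants of $f$ and $f'$, then at these points

$$\mathbb 1\{\delta>6h\}\le\mathbb 1\{\bar\delta>4h\}\le\mathbb 1\{\delta>2h\}.$$

The supremum is thus at most a maximum of at most $e^{2H_n(h)}$ Rademacher averages with coefficients in $[-1,1]$. Now (F1) proves (B.7).

**Step 3: Estimating a layer.**

Condition on the odd-indexed observations. Fix a layer $\Delta=\Delta_{j,f}$, with clean mean $\mu=\mathbb E\Delta(X,Y)$. Let $\hat\mu_l$ be its average over the first $l$ even-indexed observations. Put

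$$\sigma_l=27h_j\sqrt{2\{H_n(h_j)+4\log n\}/l},\qquad I_0=[-27h_j,27h_j],\qquad I_l=[\hat\mu_l-2\sigma_l,\hat\mu_l+2\sigma_l].$$

Let $\hat\mu(\Delta)$ be the midpoint of the last nonempty set in the sequence $I_0,\ I_0\cap I_1,\ I_0\cap I_1\cap I_2,\dots$. Its error is always at most $54h_j$.

By (F1) and a union bound, the inequalities $|\hat\mu_l-\mathbb E\hat\mu_l|\le\sigma_l$ hold for all $j$, $f$ and $l$, except on an event of probability at most $(J+1)n^{-3}\le1/n$. Assume that they hold. By (5), the bias of $\hat\mu_l$ is at most $\kappa_l=2B_{2l}+D_{2l}/h_j$, which is nondecreasing in $l$.

Let $l^*$ be the largest $l$ with $\kappa_l\le\sigma_l$, or $0$ if there is none.

- If $l^*=0$, the error is at most $54h_j\le2\sigma_1\le2\kappa_l$ for every $l$.
- If $l^*\ge1$, then $\mu\in I_0\cap\dots\cap I_{l^*}$, so the error is at most $4\sigma_{l^*}$. For $l\le l^*$ this is at most $4\sigma_l$. For $l>l^*$ it is at most $4\sqrt2\,\sigma_{l^*+1}\le6\kappa_l$.

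In both cases,

$$|\hat\mu(\Delta)-\mu|\le\min\big\{54h_j,\ 6\min_l\max(\sigma_l,\kappa_l)\big\}.\tag{B.8}$$

**Step 4: Conclusion.**

Let $\check f$ minimize $\check R(f)=\sum_{j\le J}\hat\mu(\Delta_{j,f})$ over $\mathcal F$. This objective takes finitely many values and uses neither $(B_i)$ nor $(D_i)$.

For $k\ge2$, the index $l=\lfloor k/2\rfloor$ satisfies $l\ge k/3$ and $2l\le k$. The term $k=1$ in $\bar\rho$ is at least one, since $n\ge3$. Hence the left side of (B.7) is at most $C\bar\rho(h_j)$, and (B.8) is at most $Ch_j\bar\rho(h_j)$. Together with (B.6) and Lemma 2, this gives

$$\mathbb E\sup_f|\check R(f)-\mathbb Eg_f(X,Y)|\le9h_J+\frac{108}n+C\sum_{j\le J}h_j\bar\rho(h_j).$$

The function $\bar\rho$ is nonincreasing and at least $n^{-1/2}$. The right side is therefore at most $C'\int_0^1\bar\rho$. Finally, $\mathcal E(\check f)$ is at most $2L_\varphi$ times the supremum on the left. ∎

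### B.5 Proofs of the Corollaries

**Corollary 1.** For $a\in[0,1]$, the inequality $a^2N(ah^2)\le H(h)$ says that $a\le\sqrt{H(h)/k}$ whenever $D_k<ah^2$. It is thus equivalent to $a\le\rho(h)$. Consequently,

$$\sup_jh_j\rho(h_j)\le\Psi\le\sum_jh_j\rho(h_j).$$

Under the growth condition, the sequence $(\rho(h_j)/\sqrt K)_j$ is feasible. Since $\rho$ is nonincreasing, we have $\int_0^1\rho\le\sum_jh_j\rho(h_j)\le2\int_0^1\rho$ and $\sup_hh\rho(h)\le2\sup_jh_j\rho(h_j)$. The last inequality in (10) follows by fixing $k$ and using $\int_0^1\min\{1,D_k/h^2\}dh\le2\sqrt{D_k}$. ∎

**Corollary 2.** Let $h_*>0$ solve $\sqrt{d/m}\,h_*^{-\gamma/2}=D/h_*^2$. The third entry of the minimum in (12) equals $D/h_*$. Denote that minimum by $\mu$, and note that $\mu\le1$. Put

$$\rho_1(h)=\min\{1,\ \sqrt{d/m}\,h^{-\gamma/2},\ D/h^2\}.$$

The definition of $\rho$ gives $\rho_1\le\rho\le\rho_1+\sqrt{H/n}$.

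For the upper bound, $\int_0^1\rho_1$ is at most $2\sqrt D$, and at most $\frac2{2-\gamma}\sqrt{d/m}$. Splitting the integral at $h_*$ shows that it is also at most $(1+\frac2{2-\gamma})D/h_*$. Moreover, $\int_0^1\sqrt{H/n}=\frac2{2-\gamma}\sqrt{d/n}$.

For the lower bound, $\rho(1)\ge\sqrt{d/n}$. If $D\ge\mu$, then $\rho_1(1)\ge\mu$. Otherwise $h=D/\mu<1$ satisfies $h\ge\mu$ and $h\ge h_*$, so $h\rho_1(h)\ge\mu$. Apply (10) in both directions. ∎

**Corollary 3.** Here $N(t)=\#\{i\le n:i<n^2t^2\}\le n^2t^2$. Put $x_j=\sqrt n\,h_ja_j$, $N_j=N(a_jh_j^2)$ and $L=1+\lfloor\frac12\log_2n\rfloor$. Then $a_j^2N_j\le x_j^4$. The choice $x_j=L^{-1/4}$ for $j<L$, and $x_j=0$ otherwise, is feasible. Hence $\Psi\ge n^{-1/2}L^{3/4}$.

Conversely, split the indices of a feasible sequence into three sets.

- If $N_j=0$, then $h_ja_j\le\min\{h_j,1/(nh_j)\}$. These indices contribute at most $4n^{-1/2}$.
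- If $N_j=n$, then $a_j\le n^{-1/2}$. These contribute at most $2n^{-1/2}$.
- Otherwise $j<L$ and $2N_j\ge n^2a_j^2h_j^4$. So $\sum x_j^4\le2$ over these indices, and by Hölder's inequality they contribute at most $2^{1/4}n^{-1/2}L^{3/4}$. ∎

### B.6 Proof of Proposition 1

In both parts take $Y\equiv-1$. By (A.1), the loss of $\tau\circ F$ is then $\varphi(0)+\varphi'(0)F(X)$.

**Part (a).** Let $X=(U,0)$, with $U$ uniform on $\{-1,1\}$. For $i>m$, let $e_i=(0,\pm\epsilon)$ with an independent fair sign. On $\mathcal X=\{\pm1\}\times\{0,\pm\epsilon\}$, use the four classifiers $\tau\circ F_{st}$, $s,t\in\{0,1\}$, where

$$F_{st}(x_1,x_2)=\tfrac12+\tfrac14\{(1-s)x_1+s\epsilon/4\}+\tfrac14\{(1-t)|x_2|+t(\epsilon-|x_2|)\}.$$

Their excess risks are $\varphi'(0)(s\epsilon/16+t\epsilon/4)$. The weighted empirical risk separates in $s$ and $t$. If $\omega<1/2$, every minimizer has $t=1$.

Let $\bar U_c$ and $\bar U_*$ be the weighted means of $U$ in the clean and noisy groups. They are independent and symmetric. Also $\mathbb E\bar U_c^2\ge1/m$ and $\mathbb E\bar U_c^4\le3(\mathbb E\bar U_c^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{\bar U_c>1/(2\sqrt m)\}\ge3/32$. So with probability at least $3/64$, this event occurs together with $\bar U_*\ge0$. Then $\omega\bar U_c+(1-\omega)\bar U_*>\epsilon/4$ for every $\omega\ge1/2$, and every minimizer has $s=1$.

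**Part (b).** For $\theta\in\{-1,1\}$, let $X$ be normal with mean $\theta\epsilon$ and variance one, and let $e_i=-\theta\epsilon$ for $i>m$. Take $f_{\theta'}(x)=\tau(\Phi(-\theta'x))$, where $\Phi$ is the standard normal distribution function. Since $\epsilon\le1$, choosing $\theta'\ne\theta$ costs

$$\varphi'(0)\{2\Phi(\epsilon/\sqrt2)-1\}\ge\varphi'(0)\epsilon/2.$$

The law of the noisy observations does not depend on $\theta$. The clean observations leave an average testing error of at least $\Phi(-\epsilon\sqrt m)\ge\Phi(-1)>1/7$. ∎

## C EXAMPLES OF INPUT NOISE MODELS

**(1) Additive and multiplicative models.** Suppose that $X_i^*=X_i+\xi_i$ with $\mathbb E\xi_i=0$, or that $X_i^*=\xi_iX_i$ with $\mathbb E\xi_i=1$. If $\xi_i$ is independent of $(X_i,Y_i)$, then $\mathbb E(e_i\mid X_i,Y_i)=0$, and the noise is centered.

**(2) Additive and multiplicative Berkson models.** In both, $\mathbb E(e_i\mid X_i^*)=0$, but the label may carry information about the error. Suppose that $\mathbb P(Y_i=1\mid X_i,X_i^*)=\eta(X_i)$, where $\eta$ is $L_\eta$-Lipschitz on $\mathcal X$. Summing over the two labels gives

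$$\mathbb E\|\mathbb E(e_i\mid X_i^*,Y_i)\|=2\,\mathbb E\big\|\mathbb E\big[e_i\{\eta(X_i)-\eta(X_i^*)\}\mid X_i^*\big]\big\|\le2L_\eta D_i.$$

The noise is then centered once each $D_i$ is multiplied by $\max\{1,2L_\eta\}$.

**(3) Errors with a systematic component.** Independent additive errors with nonzero means, such as those in the source paper's simulations, satisfy (3) whenever $B_i\ge\|\mathbb Ee_i\|$. Theorem 3 applies to them. With $B_i=\sqrt{D_i}$, it also applies to Berkson models without any condition on $\eta$.
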